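# Recovering a Recurrent Neural Network from One Input and One Output with Finite Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a recurrent neural network is usually hidden. Existing polynomial-time guarantees for recovering its weights either observe the state, or use polynomial activations and many input channels. We consider networks with $n$ hidden neurons, one input and one noisy output. The activations and the readout are unknown smooth functions, and each neuron rests at an inflection point, as in a tanh network without biases. We give a fixed set of small three-pulse experiments, a spectral algorithm, and a finite sample bound on the error in all weights. Every network whose linearization is well-conditioned, in the sense used for linear systems, is recoverable in polynomial time after a small random perturbation of its weights. Without the perturbation, exponentially many samples can be necessary. Our bound has the optimal exponent in the accuracy. It also shows that a random orthogonal network can be recovered by stimulating one neuron and recording one neuron.

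## 1 Introduction

Recurrent neural networks are standard models of time series and of neural circuits. In both uses, one can typically drive and measure far fewer signals than there are neurons. It is therefore natural to ask whether the weights can be computed efficiently from noisy input-output experiments.

For linear systems this question is well understood. The Ho–Kalman algorithm [10] recovers a system from its impulse response, and polynomially many samples suffice when the controllability and observability matrices are well-conditioned [5, 17]. The system is determined only up to a change of basis, so individual neurons cannot be located. Albertini and Sontag [1, 2] showed that nonlinearity removes this ambiguity. For generic networks with a known activation and a linear readout, the exact input-output map determines the weights up to relabeling and sign changes. These uniqueness theorems give no bounds on samples or running time.

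Most finite sample results for nonlinear recurrences assume that the state is observed [9, 13, 16, 19]. Oymak [16] lists as an open problem the case in which the state is seen only through a possibly nonlinear output equation. Other guarantees concern prediction with overparameterized networks [3], or second-order networks with linear activations [18]. Cryptanalytic extraction starts from high-precision queries [6], and has recently been pursued for smooth activations [4] and recurrent models [7].

The closest algorithmic guarantee is due to Sedghi and Anandkumar [21]. They recover a network with hidden state, assuming polynomial activations, a linear readout and full rank weight matrices. Like the tensor methods for feedforward networks [8, 12], their method tells neurons apart by their directions in input space. With a single input, all of these directions coincide. We know of no earlier polynomial bound in that case, even for tanh activations and a linear readout.

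We treat the single-input problem with chosen inputs and obtain the following results.

- We give a deterministic algorithm that recovers all weights without knowing the activations or the readout (Theorem 1). Its experiments are fixed in advance and have arbitrarily small amplitude. Its cost is polynomial in the size and conditioning of the network, provided that the input reaches every neuron within a bounded number of steps.
- We determine what the conditions from linear system identification give in the nonlinear problem. They imply polynomial complexity in the smoothed model of [22] (Theorem 2), while the worst-case sample complexity is exponential (Theorem 3). Theorem 3 also shows that our exponent in the accuracy is optimal.
- We verify our assumptions for random orthogonal networks with one stimulated neuron. We also verify them for generic networks with self-loops and arbitrary wiring between input and output.

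Our results assume measurement noise only, and they do not cover general biases.

Several ingredients are known. Using higher order terms to remove the basis ambiguity of the linearization goes back to [1, 2]. Measuring Volterra kernels with several pulses is classical [20]. Small signed probes from a reset state, with the amplitude balancing noise against the Taylor remainder, are analyzed in [23] for fully observed systems, and Lemma 1 is a third order version of that argument. Our new step is Lemma 2, which uses the learned linearization to confine the cubic response to a single time step. The two directions that appear there correspond to the forward and backward vector fields of [11].

Section 2 fixes notation, and Section 3 gives the model and the algorithms. Section 4 contains the guarantees, Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the appendix.

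## 2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $n$-th largest singular value of $X$ is $\sigma_n(X)$, and its pseudoinverse is $X^\dagger$. The entrywise product is $\circ$. Coordinates of $\mathbb R^n$ are numbered $1,\dots,n$, those of $\mathbb R^k$ are numbered $0,\dots,k-1$, and $e_j$ is a standard basis vector. The shift $J\in\mathbb R^{k\times k}$ is defined by $Je_0=0$ and $Je_j=e_{j-1}$. The $d$-th derivative of $F$, as a multilinear form, is $D^dF$. The letter $C$ denotes constants that depend only on the smoothness order $s$ and may change between occurrences.

## 3 Problem Formulation and Identification Algorithm

Consider the network
$$
z_t=Wh_{t-1}+bu_t,\qquad h_t=\phi(z_t),\qquad y_t=g(h_t,u_t)+\zeta_t. \tag{1}
$$
The state $h_t\in\mathbb R^n$ is hidden, $u_t$ and $y_t$ are scalars, and $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))$. An experiment resets the state to zero, applies an input sequence and records the outputs. Each $\zeta_t$ is centered and sub-Gaussian with parameter $\sigma^2$, and different experiments have independent noise.

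The learner knows $n$, an integer $s\ge4$, a horizon $k\ge n$ and a bound $\kappa\ge2$. It does not know $W$, $b$, $\phi$ or $g$. We put $K=k\kappa$.

**Assumption 1.** The functions $\phi_i$ and $g$ are $C^s$. Their derivatives of orders $1,\dots,s$ have norm at most $\kappa$ on the respective unit balls. For every $i$,
$$
\phi_i(0)=0,\qquad\phi_i'(0)=1,\qquad\phi_i''(0)=0,\qquad\phi_i'''(0)=-2.
$$

**Remark 1.** The values $1$ and $-2$ are those of tanh, and they only fix units. Any activation with $\phi_i(0)=\phi_i''(0)=0$ and $\phi_i'(0)\phi_i'''(0)<0$ can be rescaled to this form, with the factors absorbed into $W$, $b$ and $g$.

Let $c=\nabla_hg(0,0)$. The controllability and observability matrices of the linearization are
$$
R=[\,b,\ Wb,\ \dots,\ W^{k-1}b\,],\qquad O=[\,c,\ W^\top c,\ \dots,\ (W^\top)^{k-1}c\,]^\top .
$$

**Assumption 2.** We have $\sigma_n(R),\sigma_n(O)\ge1/\kappa$ and $\|b\|\le\kappa$. Also, $\|W^j\|\le\kappa$ for $0\le j\le k$.

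Define the *level* of neuron $i$, the largest level, and a number attached to each neuron by
$$
\ell(i)=\min\{j\ge0:(W^jb)_i\ne0\},\qquad L=\max_i\ell(i),\qquad \lambda_i=(W^{\ell(i)}b)_i\,(W^{-1}b)_i .
$$
Assumption 2 and the Cayley–Hamilton theorem give $L\le n-1$. If $b$ has no zero entry, then $L=0$.

**Assumption 3.** The matrix $W$ is invertible with $\|W^{-1}\|\le\kappa$. For all $i$ we have $|\lambda_i|\ge1/\kappa$. For distinct neurons $i,j$ of the same level, $|\lambda_i-\lambda_j|\ge1/\kappa$.

Assumption 3 allows the input weights to be all equal, or all zero but one. Theorem 2 shows that a small random perturbation makes it hold.

Relabeling the neurons or changing their signs, with the corresponding change in $\phi$ and $g$, does not affect the outputs. We therefore measure the error in $\Theta=(W,b,c)$ by
$$
\operatorname{dist}(\hat\Theta,\Theta)=\min_P\Big(\|\hat W-PWP^\top\|_F+\|\hat b-Pb\|+\|\hat c-Pc\|\Big),
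$$
where $P$ ranges over signed permutation matrices. This distance satisfies the triangle inequality. For a tanh network with readout $c^\top h$, the triple $\Theta$ is the entire model.

Our experiments run over the times $-k+1,\dots,k+1$, starting from $h_{-k}=0$. Let $F_t(u)$ be the noiseless output at time $t$ under the input sequence $u$. For $-1\le j\le k-1$, let $p_j$ be the unit pulse at time $-j$. We estimate
$$
\mu_j=DF_{j-k+1}(0)[p_{k-1}]\quad(1\le j\le2k),
$$
$$
V(i;j_1,j_2,j_3)=-\tfrac12D^3F_{i+2}(0)[p_{j_1},p_{j_2},p_{j_3}]\quad(0\le i<k).
$$

**Algorithm 1 (Pulse experiments).** *Input:* an amplitude $q>0$ and a number of repetitions $r$.

1. Let $\mathcal U$ consist of all sequences $a_1p_{j_1}+a_2p_{j_2}+a_3p_{j_3}$ with $a\in\{\pm1\}^3$. Repeated indices are allowed, so $p_{k-1}\in\mathcal U$.
2. For each $u\in\mathcal U$ and each $\theta\in\{q/s,2q/s,\dots,q\}$, run $r$ experiments with input $\theta u$. Let $\hat F_t(\theta u)$ be the average output at time $t$.
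3. Interpolate $\theta\mapsto\hat F_t(\theta u)$ at these $s$ points by a polynomial of degree less than $s$. Let $\hat D^d_t(u)$ be its $d$-th derivative at zero.
4. Output $\hat\mu_j=\hat D^1_{j-k+1}(p_{k-1})$ and
$$
\hat V(i;j_1,j_2,j_3)=-\frac1{96}\sum_{a\in\{\pm1\}^3}a_1a_2a_3\,\hat D^3_{i+2}(a_1p_{j_1}+a_2p_{j_2}+a_3p_{j_3}).
$$

The number of experiments is $N\le8(k+1)^3sr$.

**Algorithm 2 (Weight recovery).** *Input:* $\hat\mu$ and $\hat V$.

1. For $d=1,2$, form $\hat H_d=(\hat\mu_{i+j+d})_{0\le i,j<k}$. Let the columns of $Q\in\mathbb R^{k\times n}$ be the top $n$ right singular vectors of $\hat H_1$.
2. Compute
$$
\hat A=(\hat H_1Q)^\dagger\hat H_2Q,\qquad\hat B=(\hat H_1Q)^\dagger\hat H_1,\qquad\hat\alpha=\hat A^{-1}\hat Be_0,\qquad\hat v=Q\hat\alpha .
$$
3. Start with an empty list $\mathcal L$. For $\ell=0,\dots,n-1$, until $\mathcal L$ has $n$ entries, do the following.

   (a) Form the $k\times k$ matrix with entries
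   $$
   (\hat Y_\ell)_{ij}=\sum_{m=0}^{k-1}\hat v_m\hat V(i;m,\ell,j)-\hat V(i;-1,\ell,j).
   $$

   (b) Compute
   $$
   \hat\Lambda_\ell=(\hat H_2Q)^\dagger\hat Y_\ell Q-\sum_{(\hat\xi,\hat E)\in\mathcal L}\ \sum_{m=0}^{\ell}(\hat\xi^\top\hat BJ^m\hat v)(\hat\xi^\top\hat Be_{\ell-m})\,\hat A^m\hat E\hat BJ^mQ. \tag{2}
   $$

   (c) For each eigenvalue $\hat\lambda$ of $\hat\Lambda_\ell$ with $|\hat\lambda|>1/(2\kappa)$, compute its spectral projector $\hat E$ and a real unit left eigenvector $\hat\nu$. Append $(\hat\xi,\hat E)$ to $\mathcal L$, where
   $$
   \hat\xi=\hat\nu\,\sqrt{\frac{\hat\lambda}{(\hat\nu^\top\hat\alpha)(\hat\nu^\top\hat Be_\ell)}}. \tag{3}
   $$
4. Let $\hat S$ have the listed vectors $\hat\xi^\top$ as its rows. Output
$$
\hat W=\hat S\hat A\hat S^{-1},\qquad\hat b=\hat S\hat Be_0,\qquad\hat c^\top=e_0^\top\hat H_1Q\hat A^{-1}\hat S^{-1}.
$$

Algorithm 2 uses one singular value decomposition, at most $n$ eigendecompositions, and $\operatorname{poly}(k)$ further arithmetic operations.

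**Remark 2.** Steps 1 and 2 learn the linearization in an arbitrary basis. The cubic response of the network is a sum over all times of entrywise products of three linearized trajectories, so it mixes $n$ terms from every time step. We use $\hat v$ to steer the first trajectory to $W^{-1}b$ at time $0$, from where one further pulse cancels it. In round $\ell=0$, the second trajectory starts at time $0$ with value $b$. The two overlap at time $0$ only, and the sum collapses to $\operatorname{diag}(b\circ W^{-1}b)$ acting on the third trajectory. The eigenvectors of this matrix are the neurons. Later rounds lengthen the overlap and subtract the neurons already found.

## 4 Theoretical Analysis

Section 4.1 states three lemmas, which are proved in the appendix. Section 4.2 combines them and gives the lower bounds.

### 4.1 Intermediate results

Let $\eta$ bound $|\hat F_t(\theta u)-F_t(\theta u)|$ over all the averages in Algorithm 1, and define
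$$
\Delta=\underbrace{q^{s-3}}_{\text{Taylor remainder}}+\underbrace{\eta\,q^{-3}}_{\text{measurement error}} .
$$
The first lemma controls the output of Algorithm 1.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $q\le K^{-9}$. Then every entry of $\mu$ and $V$ has magnitude at most $K^C$. Every entry of $\hat\mu-\mu$ and $\hat V-V$ has magnitude at most $K^C\Delta$.

The second lemma shows that Algorithm 2 is exact on exact data. Fix any $Q\in\mathbb R^{k\times n}$ such that $S=RQ$ is invertible, and put
$$
\xi_i=S^\top e_i,\qquad E_i=S^{-1}e_ie_i^\top S .
$$
Let $H_d,A,B,\alpha,v,Y_\ell$ be given by the formulas of Algorithm 2, using this $Q$ and the exact $\mu$ and $V$. Let $\Lambda_\ell$ be given by (2), using these quantities and the list $\{(\xi_i,E_i):\ell(i)<\ell\}$.

**Lemma 2.** Let Assumptions 1–3 hold. Then
$$
H_d=OW^dR,\qquad A=S^{-1}WS,\qquad B=S^{-1}R,\qquad S\alpha=Rv=W^{-1}b .
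$$
For $0\le\ell<n$,
$$
Y_\ell=OW^2\sum_{m=0}^{\ell}W^m\operatorname{diag}\big((RJ^mv)\circ(W^{\ell-m}b)\big)RJ^m, \tag{4}
$$
$$
\Lambda_\ell=\sum_{i:\,\ell(i)=\ell}\lambda_iE_i . \tag{5}
$$
Moreover, $(\xi_i^\top\alpha)(\xi_i^\top Be_{\ell(i)})=\lambda_i$ for every $i$.

The third lemma is a standard perturbation bound in the form that we need.

**Lemma 3.** Let $\Lambda=S^{-1}\operatorname{diag}(d_1,\dots,d_n)S$ with real $d_i$. Suppose that each nonzero $d_i$ is at distance at least $\gamma$ from zero and from every $d_j$ with $j\ne i$. Let $\chi=\|S\|\|S^{-1}\|$, and let $\hat\Lambda$ be real with $\|\hat\Lambda-\Lambda\|\le\tau\le\gamma/(8\chi^2)$.

Then the eigenvalues of $\hat\Lambda$ of modulus above $\gamma/2$ are real and simple, and they correspond one-to-one to the nonzero $d_i$. These eigenvalues, their projectors and their unit left eigenvectors satisfy
$$
|\hat\lambda_i-d_i|\le\chi\tau,\qquad\|\hat E_i-E_i\|\le\frac{3\chi^2\tau}{\gamma},\qquad\min_\pm\Big\|\hat\nu_i\pm\frac{\xi_i}{\|\xi_i\|}\Big\|\le\frac{6\chi^2\tau}{\gamma}.
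$$

### 4.2 Main results

**Theorem 1.** There is a constant $C_1$, depending only on $s$, with the following property. Let Assumptions 1–3 hold, and suppose that $\Delta\le K^{-C_1(L+1)}$. Then Algorithm 2 is well defined, stops after round $L$, and satisfies
$$
\operatorname{dist}(\hat\Theta,\Theta)\le K^{C_1(L+1)}\Delta . \tag{6}
$$
Consequently, for any $\varepsilon,\delta\in(0,1)$, one can choose $q$ and $r$ so that the error is at most $\varepsilon$ with probability at least $1-\delta$, using
$$
N\le K^{C(L+1)}\Big(1+\sigma^2\,\varepsilon^{-\frac{2s}{s-3}}\log\frac2\delta\Big) \tag{7}
$$
experiments.

*Proof.* Call a quantity *moderate* if its norm is at most $K^C$. If a bounded number of moderate factors are each perturbed by $\tau\le K^{-C}$, their product changes by at most $K^C\tau$. The same holds for the inverse of a matrix whose inverse is moderate. It therefore holds for $X^\dagger=(X^\top X)^{-1}X^\top$ when $X$ has full column rank and both $X$ and $X^\dagger$ are moderate. All smallness conditions used below, including $q\le K^{-9}$, hold once $C_1$ is large enough.

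*Step 1: the linearization.* We have $\|R\|,\|O\|\le K^2$ and $\sigma_n(H_1)\ge\kappa^{-3}$. Lemma 1 gives $\|\hat H_d-H_d\|\le K^C\Delta$. For the matrix $Q$ chosen by the algorithm, $\sigma_n(\hat H_1Q)=\sigma_n(\hat H_1)$. Weyl's inequality then gives
$$
\sigma_n(H_1Q)\ge\sigma_n(H_1)-2\|\hat H_1-H_1\|\ge\tfrac12\kappa^{-3}.
$$
Since $H_1Q=OWS$, the matrix $S=RQ$ is invertible, and both $S$ and $S^{-1}$ are moderate.

We apply Lemma 2 with this $Q$. It shows that $A^{-1}$, $B$, $\alpha$, $v$, $(H_dQ)^\dagger$, $\xi_i$, $E_i$ and all powers $A^m$ with $m\le k$ are moderate. By Lemma 1, and by Lemma 4 in the appendix for the powers, each of
$$
\hat A^{-1},\quad\hat A^m\ (m\le k),\quad\hat B,\quad\hat\alpha,\quad\hat v,\quad(\hat H_2Q)^\dagger\hat Y_\ell Q
$$
is within $\tau_0=K^C\Delta$ of its exact counterpart.

*Step 2: induction on the level.* Suppose that before round $\ell$ the list has exactly one entry for each neuron of level below $\ell$, and no other entries. Suppose also that, for some $\tau_\ell\ge\tau_0$, these entries satisfy
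$$
\|\hat E_i-E_i\|\le\tau_\ell,\qquad\min_\pm\|\hat\xi_i\pm\xi_i\|\le\tau_\ell .
$$
This holds trivially for $\ell=0$.

The signs do not affect (2). The double sum in (2) has at most $n^2$ terms. Counting $\hat A^m$ and $J^m$ as single factors, each term is a product of a bounded number of moderate factors. Hence $\|\hat\Lambda_\ell-\Lambda_\ell\|\le K^C\tau_\ell$.

By (5) and Assumption 3, Lemma 3 applies with $\gamma=1/\kappa$. Thus step 3(c) finds exactly the neurons of level $\ell$. Their eigenvalues, projectors and unit left eigenvectors have errors at most $K^C\tau_\ell$.

At the exact values, the denominator in (3) is $\lambda_i/\|\xi_i\|^2$ and the radicand is $\|\xi_i\|^2$. Both have magnitude between $K^{-C}$ and $K^C$. So (3) is well defined, and it returns $\pm\xi_i$ with error at most $K^C\tau_\ell$. The induction continues with $\tau_{\ell+1}=K^C\tau_\ell$, where $C$ does not depend on $\ell$.

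*Step 3: the weights.* After round $L$, there is a signed permutation $P$ with $\|\hat S-PS\|\le\sqrt n\,\tau_{L+1}$. With $PS$ and the exact quantities, the formulas in step 4 give $PWP^\top$, $Pb$ and $(Pc)^\top$. For the last of these we use $e_0^\top H_1Q=c^\top WS$. One more perturbation bound proves (6).

*Step 4: the sample size.* Choose $q$ so that $q^{s-3}=\frac12\varepsilon K^{-C_1(L+1)}$. Algorithm 1 forms at most $N_0=8s(k+1)^3(2k+1)$ averages. A union bound gives $\eta\le\sigma\sqrt{2\log(2N_0/\delta)/r}$ with probability at least $1-\delta$. Take
$$
r=1+\big\lfloor2\sigma^2q^{-2s}\log(2N_0/\delta)\big\rfloor .
$$
Then $\eta\le q^s$, so $\Delta\le\varepsilon K^{-C_1(L+1)}$. This proves (7). $\square$

The next result removes Assumption 3 and the dependence on $L$ in the smoothed model.

**Theorem 2.** There is a constant $C_2$, depending only on $s$, with the following property. Let $(\bar W,\bar b,\phi,g)$ be any network satisfying Assumptions 1 and 2. Let $\delta\in(0,1/2)$ and $0<\rho\le\delta K^{-C_2}$. Obtain $(W,b)$ by adding independent $\mathcal N(0,\rho^2)$ noise to every entry of $(\bar W,\bar b)$.

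With probability at least $1-\delta$, the new network satisfies Assumptions 1–3 with $L=0$ and with $\rho^{-C}$ in place of $\kappa$. Hence, with probability at least $1-2\delta$, it is recovered to error $\varepsilon$ from
$$
\rho^{-C}\big(1+\sigma^2\varepsilon^{-2s/(s-3)}\big)
$$
experiments, in time polynomial in this number.

Our lower bounds hold for adaptive learners that may use experiments of any length and amplitude.

**Theorem 3.** Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let a learner observe at most $T$ outputs in total.

(a) For every $n\ge4$, there are two tanh networks with a common linear readout that satisfy Assumptions 1 and 2 with $k=n$ and $\kappa\le C\sqrt n$, and that have the following property. Achieving error below $1/(24n)$ with probability at least $2/3$ on both requires $T\ge2^{4n-18}\sigma^2$.

(b) For every $T\ge\sigma^2$, there are two networks that satisfy Assumptions 1–3 with $n=k=1$ and $\kappa\le C$, and that have the following property. No learner achieves error below $C^{-1}(\sigma^2/T)^{(s-3)/(2s)}$ with probability at least $2/3$ on both.

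Theorems 2 and 3 are proved in the appendix.

**Remark 3.** We note four consequences.

**Comparison with linear systems.** Assumption 2 involves only the linearization, and it is a condition of the kind used in [5, 17]. By Theorem 3(a), it does not suffice for recovering the neurons in the worst case. By Theorem 2, it suffices after an inverse polynomial perturbation.

**Rate in the accuracy.** Theorem 3(b) shows that the exponent $2s/(s-3)$ in (7) cannot be improved over our class. For tanh activations and a linear readout, $s$ can be any constant, so the exponent can be made arbitrarily close to $2$. We have not optimized the powers of $K$.

**Amplitude and model error.** Every input sequence has $\ell_1$ norm at most $3q$, and any smaller $q$ can be used at a polynomial cost. The bound (6) is deterministic. It therefore also applies when $\eta$ includes rounding errors or a small mismatch between the system and (1).

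**Memory.** With one input, a polynomial $\kappa$ requires the linearization to have long memory, as delay lines and orthogonal networks do. If $\|W\|\le1/2$, then $\kappa$ is exponential in $n$. In that case (6) still applies to precise measurements, because it requires only $O((L+1)\log K+\log(1/\varepsilon))$ bits of accuracy.

## 5 Examples

We verify the assumptions analytically for two families of networks. Both use tanh activations and the readout $g(h,u)=c^\top h$, and neither is perturbed.

### 5.1 One stimulated neuron and one recorded neuron

**Proposition 1.** Let $n\ge3$ and $\delta\in(0,1)$. Let $W$ be a Haar orthogonal matrix, let $b=e_1$, and let $c$ be any fixed unit vector, such as $e_2$. With probability at least $1-\delta$, Assumptions 1–3 hold with $L=1$ and $k,\kappa\le(n/\delta)^C$. Thus all $n^2$ recurrent weights are recoverable in polynomial time from polynomially many noisy experiments.

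*Proof.* If $\theta$ is uniform on the unit sphere of $\mathbb R^m$ and $x\ne0$ is fixed, then
$$
\Pr\big(|\theta^\top x|\le\tau\|x\|\big)\le C\sqrt m\,\tau. \tag{8}
$$

On each component of the orthogonal group, the eigenangles in $(0,\pi)$ form a determinantal process whose symmetric kernel is at most $n$ on the diagonal. Any remaining eigenvalues are simple and equal to $\pm1$ [15, Chapter 3]. The first two correlation functions are therefore at most $n$ and $n^2$. So the eigenvalues $\omega_i$ of $W$ are pairwise $\tau$-separated, except with probability $Cn^2\tau$.

Write $W=U\operatorname{diag}(\omega)U^*$ with $U$ unitary. The law of $W$ is invariant under orthogonal conjugation, so we may apply (8) to the real or imaginary part of each eigenvector. All entries of $U^*b$ and $U^*c$ then have modulus at least $\tau$, except with probability $Cn^{3/2}\tau$.

Now $R=U\operatorname{diag}(U^*b)Z$, where $Z_{ij}=\omega_i^j$. The matrix $ZZ^*$ has diagonal entries $k$ and off-diagonal entries of modulus at most $2/\tau$. For $k=\lceil4n/\tau\rceil$, Gershgorin's theorem gives $ZZ^*\succeq(k/2)I$. Hence $\sigma_n(R)\ge\tau$, and the same argument applies to $O$. All powers of $W$ have norm one.

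Almost surely, neuron $1$ has level $0$ and every other neuron has level $1$. Thus $\lambda_1=W_{11}$ and $\lambda_i=W_{i1}W_{1i}$ for $i\ge2$. By (8), all entries of the first row have modulus at least $\tau$, except with probability $Cn^{3/2}\tau$. Given such a row, $(W_{i1})_{i\ge2}$ is uniform on a sphere of radius at least $\tau$. For distinct $i,j\ge2$, both $\lambda_i$ and $\lambda_i-\lambda_j$ are linear forms in this vector with coefficient norm at least $\tau$. By (8), they all have modulus at least $\tau^3$, except with probability $Cn^{5/2}\tau$. Taking $\tau=\delta/(Cn^3)$ completes the proof. $\square$

### 5.2 Arbitrary wiring with precise measurements

**Proposition 2.** Fix zero patterns for $W$, $b$ and $c$ in which every neuron has a self-loop and lies on a directed path from the input to the output. Outside a proper algebraic set of weights, Assumptions 1–3 hold with $k=n$ and a finite $\kappa$.

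If such weights are rationals of bit size at most $\beta$, they are recovered to error $\varepsilon$ from $O(n^3)$ experiments with $\operatorname{poly}(n,\beta,\log(1/\varepsilon))$ bits of accuracy. The learner need not know the pattern.

*Proof.* Let $d_i$ be the graph distance from the support of $b$ to neuron $i$. Then $(W^jb)_i=0$ for $j<d_i$. We need the following rational functions of the weights to be nonzero:
$$
\det R,\quad\det O,\quad\det W,\quad(W^{d_i}b)_i,\quad(W^{-1}b)_i,\quad\lambda_i-\lambda_j\ \ (i\ne j).
$$
It suffices to show that none of them vanishes identically.

- By Lin's theorem [14], a pattern in which every node has a self-loop and is reachable from the input is generically controllable. This covers $\det R$, and transposition covers $\det O$.
- Positive weights make $(W^{d_i}b)_i$ positive.
- Take $W=I-\tau X$, where $X$ and $b$ are positive on their patterns and $\tau>0$ is small. Then $W$ is invertible, and the Neumann series shows that $W^{-1}b$ is positive.
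- For an invertible diagonal $G$, the map $(W,b)\mapsto(GWG^{-1},Gb)$ preserves the pattern and multiplies $\lambda_i$ by $G_{ii}^2$. This separates nonzero values of $\lambda_i$.

For rational weights, all these nonzero quantities have polynomial bit size, so $\log\kappa\le\operatorname{poly}(n,\beta)$. The claim follows from (6) with $r=1$ and $L\le n-1$. $\square$

## 6 Conclusion

We showed that the first and third order responses of a recurrent network to small pulses determine its weights efficiently, using one input and one output. Neither the activations nor the readout need to be known. Under the conditioning assumptions of linear system identification, the problem has polynomial smoothed complexity and exponential worst-case sample complexity.

Three questions remain open. General biases create second order terms that our cancellation does not remove. Process noise of constant size takes the state out of the region that we analyze. Finally, we do not know whether the exponential dependence on $L$ is necessary under Assumption 3.

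## References

[1] F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 6(7):975–990, 1993.

[2] F. Albertini and E. D. Sontag. Identifiability of discrete-time neural networks. *European Control Conference*, 1993.

[3] Z. Allen-Zhu and Y. Li. Can SGD learn recurrent neural networks with provable generalization? *NeurIPS*, 2019.

[4] R. Asselineau, P. Derbez, P.-A. Fouque, and B. Minaud. Cryptanalytic extraction of deep neural networks with non-linear activations. 2026.

[5] A. Bakshi, A. Liu, A. Moitra, and M. Yau. A new approach to learning linear dynamical systems. *STOC*, 2023.

[6] N. Carlini, M. Jagielski, and I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.

[7] Cryptanalytic extraction of recurrent neural network models. As cited in S. Kim and I. Kim, arXiv:2608.03294, 2026.

[8] C. Fiedler, M. Fornasier, T. Klock, and M. Rauchensteiner. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150, 2021.

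[9] D. Foster, A. Rakhlin, and T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. *L4DC*, 2020.

[10] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14:545–548, 1966.

[11] B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM Journal on Control and Optimization*, 28(1):1–33, 1990.

[12] M. Janzamin, H. Sedghi, and A. Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.

[13] S. Kowshik, D. Nagaraj, P. Jain, and P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. *NeurIPS*, 2021.

[14] C.-T. Lin. Structural controllability. *IEEE Transactions on Automatic Control*, 19(3):201–208, 1974.

[15] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

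[16] S. Oymak. Stochastic gradient descent learns state equations with nonlinear activations. *COLT*, 2019.

[17] S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. *American Control Conference*, 2019.

[18] G. Rabusseau, T. Li, and D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. *AISTATS*, 2019.

[19] Y. Sattar and S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. *Journal of Machine Learning Research*, 23, 2022.

[20] M. Schetzen. Measurement of the kernels of a non-linear system of finite order. *International Journal of Control*, 1(3):251–263, 1965.

[21] H. Sedghi and A. Anandkumar. Training input-output recurrent neural networks through spectral methods. arXiv:1603.00954, 2016.

[22] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

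[23] L. Xin, B. She, Q. Dou, G. Chiu, and S. Sundaram. Learning linearized models from nonlinear systems under initialization constraints with finite data. arXiv:2505.04954, 2025.

## 7 Appendix

### 7.1 Auxiliary results

**Lemma 4.** Suppose that $\|X^j\|\le M$ for $0\le j\le k$, and that $\|\hat X-X\|\le\tau\le1/(2kM)$. Then $\|\hat X^j-X^j\|\le2kM^2\tau$ for $0\le j\le k$.

*Proof.* We use induction on $j$ and the identity $\hat X^j-X^j=\sum_{i<j}\hat X^i(\hat X-X)X^{j-1-i}$. The induction hypothesis gives $\|\hat X^i\|\le2M$ for $i<j$, which yields the bound. $\square$

**Lemma 5 (two-point method).** Suppose that two networks are at distance at least $2\varepsilon$. Suppose also that their noiseless outputs differ by at most $\tau$ at all times, under every input sequence. In the setting of Theorem 3, achieving error below $\varepsilon$ with probability at least $2/3$ on both requires $T\ge4\sigma^2/(9\tau^2)$.

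*Proof.* The two success events are disjoint, so the laws of the transcripts are at total variation distance at least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$. By the chain rule, it is at most $T\tau^2/(2\sigma^2)$. $\square$

### 7.2 Proof of Lemma 1

Let $x_t(u)=\sum_{t'\le t}W^{t-t'}b\,u_{t'}$ be the linearized state, and let $\psi(z)=\phi(z)-z$. Unrolling (1) gives
$$
z_t=x_t(u)+\sum_{t'<t}W^{t-t'}\psi(z_{t'}). \tag{9}
$$
The sum has at most $2k$ terms, and $\|W^j\|\le\kappa^2$ for $j\le2k$. In particular, $\|x_t(u)\|\le\kappa^3\|u\|_1$.

By Assumption 1, $|\psi_i'(z)|\le\kappa z^2/2$ on $[-1,1]$. Put $\rho_0=1/(2K^2)$. On the ball $\|z\|\le\rho_0$ we then have
$$
2k\kappa^2\,\|D\psi(z)\|\le k\kappa^3\rho_0^2\le\tfrac14 . \tag{10}
$$

Now apply the input $\theta u$, where $u\in\mathcal U$ and $|\theta|\le q$. Since $\|u\|_1\le3$, we have $\|x_t(\theta u)\|\le3K^{-6}\le\rho_0/2$. Induction on $t$, using (9), (10) and $\psi(0)=0$, gives $\|z_t\|\le\rho_0$. Hence $\|h_t\|\le2\rho_0$, and all arguments stay in the unit balls of Assumption 1.

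Let $Z_j$ be the maximum of $\|d^jz_t/d\theta^j\|$ over $t$ and $|\theta|\le q$. Differentiating (9) once gives $Z_1\le3\kappa^3+Z_1/4$. For $2\le j\le s$, Faà di Bruno's formula and $\|x\circ x'\|\le\|x\|\|x'\|$ give
$$
Z_j\le\tfrac14Z_j+Ck\kappa^3\max\big\{Z_{j_1}\cdots Z_{j_m}:\ m\ge2,\ j_a\ge1,\ j_1+\dots+j_m=j\big\}.
$$
By induction on $j$, we obtain $Z_j\le K^C$ for $j\le s$. Applying the chain rule to $\phi$ and $g$ shows that $f(\theta)=F_t(\theta u)$ satisfies $|f^{(j)}|\le K^C$ on $[-q,q]$, for $1\le j\le s$.

Interpolation reproduces the Taylor polynomial of $f$ of degree $s-1$. At the nodes, the data differ from this polynomial by at most $K^Cq^s+\eta$. The $d$-th derivative at zero of each Lagrange basis polynomial has magnitude at most $Cq^{-d}$. Therefore, for $d\in\{1,3\}$,
$$
|\hat D^d_t(u)-f^{(d)}(0)|\le Cq^{-d}(K^Cq^s+\eta)\le K^C\Delta .
$$
Finally, every symmetric trilinear form $\mathcal T$ satisfies
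$$
\mathcal T[u_1,u_2,u_3]=\frac1{48}\sum_{a\in\{\pm1\}^3}a_1a_2a_3\,\mathcal T[u_a,u_a,u_a],\qquad u_a=a_1u_1+a_2u_2+a_3u_3 .
$$
Applying this identity to $\mathcal T=D^3F_{i+2}(0)$ proves both claims. $\square$

### 7.3 Proof of Lemma 2

We differentiate (1) at the zero input. Assumption 1 and induction on $t$ give $Dh_t(0)[u]=x_t(u)$ and $D^2h_t(0)=0$. They also give
$$
D^3h_t(0)[u,u',u'']=W\,D^3h_{t-1}(0)[u,u',u'']-2\,x_t(u)\circ x_t(u')\circ x_t(u'').
$$
Write $\bar x_t(u)=(x_t(u),u_t)$. Since $D^2h_t(0)=0$, the terms involving $D^2g$ vanish, and
$$
\begin{aligned}
D^3F_t(0)[u,u',u'']={}&-2\sum_{t'\le t}c^\top W^{t-t'}\big(x_{t'}(u)\circ x_{t'}(u')\circ x_{t'}(u'')\big)\\
&+D^3g(0)[\bar x_t(u),\bar x_t(u'),\bar x_t(u'')].
\end{aligned} \tag{11}
$$

The first order formula gives $\mu_j=c^\top W^jb$ for $j\ge1$, so $H_d=OW^dR$. The matrix $OW^d$ has full column rank, and hence
$$
(H_dQ)^\dagger OW^d=S^{-1}.
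$$
The formulas for $A$, $B$, $\alpha$ and $v$ follow. We also have $BQ=I$.

Next, consider the input $u^\star=\sum_{j=0}^{k-1}v_jp_j-p_{-1}$. For $m\ge0$ and $0\le j<k$,
$$
x_{-m}(p_j)=RJ^me_j,\qquad x_{-m}(u^\star)=RJ^mv .
$$
In particular, $x_0(u^\star)=W^{-1}b$, and so $x_1(u^\star)=WW^{-1}b-b=0$. It follows that $x_t(u^\star)=0$ for $t\ge1$ and $\bar x_t(u^\star)=0$ for $t\ge2$. Also, $x_{-m}(p_\ell)$ equals $W^{\ell-m}b$ for $0\le m\le\ell$, and it vanishes for $m>\ell$.

By linearity, $(Y_\ell)_{ij}=-\frac12D^3F_{i+2}(0)[u^\star,p_\ell,p_j]$. In (11), the term involving $D^3g$ vanishes, and only the times $t'=-m$ with $0\le m\le\ell$ remain. Thus
$$
(Y_\ell)_{ij}=\sum_{m=0}^\ell c^\top W^{i+2+m}\big((RJ^mv)\circ(W^{\ell-m}b)\circ(RJ^me_j)\big),
$$
which is (4).

We multiply (4) by $(H_2Q)^\dagger$ on the left and by $Q$ on the right. Since $(Rx)_i=\xi_i^\top Bx$ for all $x\in\mathbb R^k$, we obtain
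$$
(H_2Q)^\dagger Y_\ell Q=\sum_{i=1}^n\sum_{m=0}^\ell(\xi_i^\top BJ^mv)(\xi_i^\top Be_{\ell-m})\,A^mE_iBJ^mQ .
$$
Formula (2) subtracts the terms with $\ell(i)<\ell$. If $\ell(i)\ge\ell$, the factor $\xi_i^\top Be_{\ell-m}=(W^{\ell-m}b)_i$ vanishes unless $m=0$ and $\ell(i)=\ell$. In that case, $Bv=\alpha$ and $BQ=I$ show that the term equals
$$
(\xi_i^\top\alpha)(\xi_i^\top Be_\ell)E_i=(W^{-1}b)_i(W^\ell b)_iE_i=\lambda_iE_i .
$$
This proves (5) and the last claim. $\square$

### 7.4 Proof of Lemma 3

Let $G=\operatorname{diag}(d_1,\dots,d_n)$ and $X=S\hat\Lambda S^{-1}-G$. Then $\|X\|\le\chi\tau\le\gamma/8$. Since $G$ is normal, every eigenvalue of $G+\theta X$ with $0\le\theta\le1$ lies within $\|X\|$ of some $d_i$. By continuity in $\theta$, exactly one eigenvalue of $G+X$, counted with multiplicity, lies near each nonzero $d_i$. It is real because the spectrum is closed under conjugation. All other eigenvalues have modulus at most $\gamma/8$.

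On the circle of radius $\gamma/2$ around a nonzero $d_i$, the resolvents of $G$ and $G+X$ have norms at most $2/\gamma$ and $8/(3\gamma)$. By the contour formula and the resolvent identity, the two spectral projectors differ by at most
$$
\frac\gamma2\cdot\frac2\gamma\cdot\frac8{3\gamma}\,\|X\|\le\frac{3\chi\tau}\gamma .
$$
Conjugating by $S$ gives the bound on $\hat E_i$.

The unit vector $\nu=\xi_i/\|\xi_i\|$ satisfies $E_i^\top\nu=\nu$. Hence $\|\hat E_i^\top\nu-\nu\|\le3\chi^2\tau/\gamma<1$. So $\hat E_i^\top\nu$ is a nonzero left eigenvector of $\hat\Lambda$ for $\hat\lambda_i$. Normalizing it at most doubles its distance from $\nu$. $\square$

### 7.5 Proof of Theorem 2

For $C_2\ge1$, each of $n$, $K$ and $1/\delta$ is at most $1/\rho$. Assumption 1 does not involve $W$ or $b$.

*Assumption 2.* By Markov's inequality,
$$
\|W-\bar W\|_F+\|b-\bar b\|\le8n\rho/\delta\le8K^{1-C_2}
$$
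with probability at least $1-\delta/4$. On this event, Lemma 4 and Weyl's inequality give Assumption 2 with $2\kappa$ in place of $\kappa$, provided that $C_2$ is large enough.

*Invertibility.* Let $X$ be $W$ or one of its principal submatrices $W_{(i)}$, obtained by deleting row and column $i$. Given the other columns, a column of $X$ lies within distance $\tau$ of their span with probability at most $\tau/\rho$. The row norms of $X^{-1}$ are the reciprocals of these distances. Take $\tau=\rho\delta/(4n(n+1))$. With probability at least $1-\delta/4$, all $n+1$ inverses then have norm at most $\sqrt n/\tau\le\rho^{-C}$.

*Separation.* Fix any $W$ that satisfies these inverse bounds and $\|W\|\le2\kappa$. The Schur complement formula gives
$$
|(W^{-1})_{ii}|^{-1}\le\|W\|+\|W\|^2\|W_{(i)}^{-1}\|\le\rho^{-C}.
$$
Almost surely $b$ has no zero entry, so $L=0$ and $\lambda_i=b_i(W^{-1}b)_i$.

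Fix all entries of $b$ except $b_i$. Then $\lambda_i$, and $\lambda_i-\lambda_j$ for $j\ne i$, are quadratic polynomials in $b_i$ with leading coefficient $a=(W^{-1})_{ii}$. Such a polynomial has magnitude at most $\tau'$ on a set of length at most $3\sqrt{\tau'/|a|}$. The density of $b_i$ is at most $1/\rho$. A union bound over the $n^2$ polynomials gives failure probability at most $n^2\rho^{-C}\sqrt{\tau'}$. This is below $\delta/2$ when $\tau'$ is a sufficiently large constant power of $\rho$.

Thus Assumptions 1–3 hold as claimed, and Theorem 1 gives the last statement. $\square$

### 7.6 Proof of Theorem 3

*Part (a).* We use a Borsuk–Ulam argument of the kind that is standard for lower bounds on widths in approximation theory. For $\theta=(\theta_3,\dots,\theta_n)$ with $\|\theta\|=1/n$, define a ring network by
$$
h_{1,t}=\tanh(h_{n,t-1}+u_t),\qquad h_{i,t}=\tanh(w_ih_{i-1,t-1})\quad(2\le i\le n).
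$$
Here $w_2=1/(12\sqrt n)$, $w_i=1+\theta_i$ for $i\ge3$, and the readout is $h_n$.

Since $\|\theta\|_1\le1/2$, every product of distinct weights among $w_3,\dots,w_n$ lies in $[1/2,2]$. For $k=n$, the matrices $R$ and $O$ are weighted permutation matrices whose nonzero entries are at least $w_2/2$. Also, $\|W^j\|\le2$ for $j\le n$. So Assumptions 1 and 2 hold with $\kappa\le C\sqrt n$.

We have $h_{n,t}=f_\theta(h_{1,t-n+1})$, where
$$
f_\theta(x)=\tanh\big(w_n\tanh(\cdots w_3\tanh(w_2x)\cdots)\big).
$$
For complex $|z|\le1$, we have $|\tanh z|\le\tan|z|\le|z|(1+|z|^2)$. Let $|x|\le2$. By induction along the composition, every intermediate value has modulus at most $4w_2(1+1/n)^n<n^{-1/2}$. Hence $f_\theta$ is odd, analytic and bounded by $1$ on this disc. By Cauchy's estimate, its Taylor coefficient of order $j$ has magnitude at most $2^{-j}$.

The coefficients of orders $1,3,\dots,2n-7$ define a continuous map from a sphere in $\mathbb R^{n-2}$ to $\mathbb R^{n-3}$. By the Borsuk–Ulam theorem, there is a $\theta$ for which this map agrees at $\theta$ and $-\theta$. For this $\theta$,
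$$
\sup_{|x|\le1}|f_\theta(x)-f_{-\theta}(x)|\le2\sum_{j\ge2n-5}2^{-j}=2^{7-2n}.
$$
Both functions are $\frac12$-Lipschitz on $\mathbb R$, and $|h_{1,t}|\le1$ for every input. Under a common input, the difference $d_t$ between the two noiseless outputs therefore satisfies $|d_t|\le2^{7-2n}+\frac12|d_{t-n}|$. It follows that $|d_t|\le2^{8-2n}$ at all times.

We claim that the two networks are at distance at least $1/(12n)$. Suppose that a signed permutation $P$ achieved a smaller value. Comparing the input vectors gives $Pe_1=e_1$. Every ring weight exceeds $1/(12n)$, so comparing successive columns of $W$ gives $Pe_i=e_i$ for all $i$. But for $P=I$, the two recurrent matrices differ by $2/n$ in Frobenius norm, which is a contradiction.

Lemma 5 now gives $T\ge\frac49\,2^{4n-16}\sigma^2\ge2^{4n-18}\sigma^2$.

*Part (b).* The first network has $W=1/2$, $b=1$, $\phi=\tanh$ and $g(h,u)=h$. Fix a smooth compactly supported function $\Psi$ with $|\Psi^{(j)}|\le1/2$ for $0\le j\le s$, and with $\Psi(z)=\gamma z^3/3$ near zero. Here $\gamma>0$ depends only on $s$. Put
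$$
\tau=\Big(\frac{\sigma^2}{4T}\Big)^{1/(2s)}\le1,\qquad\tilde\phi(z)=\tanh z-\tau^s\Psi(z/\tau).
$$
The second network uses $\tilde\phi$ in place of tanh. Under a common input, the output difference satisfies $|d_t|\le\frac12|d_{t-1}|+\frac12\tau^s$, so $|d_t|\le\tau^s$.

We have $\tilde\phi'''(0)=-2a^2$, where $a=(1+\gamma\tau^{s-3})^{1/2}$. In the units of Assumption 1, the second network has activation $a\tilde\phi(z/a)$ and parameters $W=1/2$, $b=a$ and $c=1/a$. Both networks satisfy Assumptions 1–3 with $\kappa\le C$, and their distance is at least $a-1\ge\gamma\tau^{s-3}/3$.

Since $T=\sigma^2/(4\tau^{2s})<4\sigma^2/(9\tau^{2s})$, Lemma 5 shows that no learner achieves error below $\gamma\tau^{s-3}/6$ with probability at least $2/3$ on both networks. $\square$
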